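\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{{\sc Lemma}}[section]
\newtheorem{prop}{{\sc Proposition}}[section]
\newtheorem{cor}{{\sc Corollary}}[section]
\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{defn}{{\sc Definition}}[section]
\newtheorem{example}{{\sc Example}}[section]
\newtheorem{claim}{{\sc Claim}}
\newtheorem{remark}{{\sc Remark}}
\newenvironment{proof}{\noindent{\sl Proof\/}:\enspace}{\hfill$\blacksquare$\par\medskip}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\bf Revenue from Finite Menus: a Characterization on Rich Single-crossing Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A seller faces one buyer whose preference over payments and shares of a good is drawn from a closed interval of a rich single-crossing domain. Willingness to pay is bounded, and quasilinearity is not assumed. Let $r_l$ be the optimal revenue from strategy-proof and individually rational mechanisms that use at most $l$ bundles with positive payment. We determine all the sequences $(r_l)$ that arise as the domain and the prior vary. A positive sequence arises if and only if $r_l$ is nondecreasing, $r_l/l$ is strictly decreasing, and $r_l-r_{l-1}=O(l^{-2})$. Every such sequence arises, exactly and for all $l$ at once, on some quasilinear domain. For quasilinear domains with uniformly distributed types, whose marginal values have uniformly Lipschitz derivatives in the type, the same characterization holds with $O(l^{-3})$. Diminishing marginal returns to menu size, which are known for the Mussa--Rosen model, can therefore fail in any pattern compatible with these conditions. For example, there is a domain on which the $l$-th bundle, $l\geq 2$, raises revenue if and only if $l$ is prime.
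\end{abstract}

\noindent{\bf Key words}: single-crossing, non-quasilinear preference, strategy-proof, optimal mechanism, finite range, menu size, diminishing returns

\section{Introduction}

A port authority that leases the capacity of a terminal may offer the whole terminal at one price. It may also offer several contracts, each of which names a share $q\in[0,1]$ and a payment $t\geq0$. Contracts are costly to draft, so the authority would like to know what one more of them is worth. Suppose it has found that the best menu of five contracts earns no more than the best menu of four. Can it conclude anything about six?

We study this question in the model of (Goswami, 2024a). The buyer has an ordinal preference over bundles $(t,q)$, and the preference comes from a rich single-crossing domain, see Definition \ref{def:rich}. Such a domain need not be quasilinear or smooth. Goswami sets up one optimization program for each bound on the number of bundles, shows that it has a solution, and suggests varying the bound in order to approach the optimum. The programs produce a sequence of revenues. We write $r_l$ for the optimal revenue from at most $l$ bundles with positive payment, and we ask: \emph{which sequences $(r_1,r_2,\ldots)$ can a rich single-crossing domain produce?}

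Two special cases are well understood. For the preferences $\theta q-t$ a posted price is optimal, so the sequence is constant. In the model of (Mussa and Rosen, 1978), (Wong, 2014) shows that the gain from one more variety diminishes with the number of varieties. In both cases a seller who gains nothing from one more bundle can stop.

Theorem \ref{thm:main} answers the question for closed intervals of preferences with bounded willingness to pay. A positive sequence can be produced if and only if
\[
r_l\ \text{is nondecreasing},\qquad \frac{r_l}{l}\ \text{is strictly decreasing},\qquad r_l-r_{l-1}=O(l^{-2}).
\]
The three conditions follow from a short ordinal argument. The substance of the theorem is that there is no fourth. For every sequence that satisfies them we construct a domain whose optimal revenues are exactly the given numbers. This domain depends on the sequence, but it can always be taken to be quasilinear. Hence income effects produce no revenue sequence that could not occur without them.

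Smoothness in the buyer's type does not restore diminishing returns. Theorem \ref{thm:smooth} considers quasilinear domains with uniformly distributed types, whose marginal values have a derivative in the type that is H\"older with exponent $\kappa-1\in\,]0,1]$, uniformly in the share. No smoothness in the share is imposed. The only change in the characterization is that $O(l^{-2})$ becomes $O(l^{-1-\kappa})$. Even in this class, the menu sizes $l\geq2$ at which revenue rises can form any set whatever, see Corollary \ref{cor:stop}.

Prescribing finitely many terms is not difficult. For each $k$ we design a market that rewards a menu of $k$ bundles, and we arrange the markets so that a monotone mechanism can exploit only one of them. These markets operate at widely separated levels of payment, so infinitely many of them would require unbounded willingness to pay. To prescribe the tail of the sequence we must instead fit infinitely many optimal menus into one bounded region. They then accumulate, and the seller may gain by splicing pieces of different menus together. The main step of the paper, Lemma \ref{lem:tail}, is a construction in which no splice earns more than the prescribed revenue.

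\subsection{Related Literature}

The model is from (Goswami, 2024a). (Goswami, 2024b) shows that the revenue of any strategy-proof and individually rational mechanism on a closed interval can be approximated by mechanisms with finite range. This identifies $\lim_l r_l$ as the unrestricted optimal revenue. Our concern is the shape of the sequence.

The closest work is (Wong, 2014). For the Mussa--Rosen model he proves that the marginal benefit of a variety is diminishing, that it is $O(l^{-3})$, and that the loss from offering only $l$ varieties is $O(l^{-2})$. Rates of the last kind are also found in (Wilson, 1993) and (Bergemann, Yeh and Zhang, 2021). These are necessary conditions in particular models. We give conditions that are necessary and sufficient, for the ordinal class of domains and for smooth quasilinear classes. In our smoothest class Wong's two rates survive and his concavity does not.

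For an additive buyer of several goods, (Hart and Nisan, 2019, Proposition 3.1) show by deleting menu entries that optimal revenue per entry is weakly decreasing. Our necessity proof refines their deletion argument by means of the single-crossing property. Their Example 3.2 uses types at widely separated scales that contribute equal revenue, and this device lies behind our treatment of finitely many terms. We also use the demand-profile formula of (Wilson, 1993), which we prove in the form that we need.

Optimality of a posted price for linear preferences is due to (Myerson, 1981) and (Riley and Zeckhauser, 1983). (Anderson and Dana, 2009) and (Sandmann, 2023) give conditions under which a single contract is optimal for other preferences. (Lahr, Niemeyer and Pycia, 2026) study when large menus are generically optimal. (van Eck, Kleer and van Leeuwaarden, 2026) obtain a convergence rate of order $1/l$ for finite menus under mean and dispersion information. We know of no earlier description of the set of all revenue sequences in a screening model. In spirit our result resembles the characterization of excess demand functions in (Debreu, 1974), and the theorem of (Bernstein, 1938) on prescribed errors of best polynomial approximation.

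Section \ref{sec:pre} contains the definitions. Section \ref{sec:main} characterizes revenue sequences on rich single-crossing domains, and Section \ref{sec:smooth} treats smooth marginal values. Section \ref{sec:con} concludes. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

A bundle is a point $z=(t,q)$ of $\mathbb{Z}=[0,\infty[\,\times[0,1]$. We write $(t',q')<(t'',q'')$ if $t'<t''$ and $q'<q''$, and then call the two bundles {\bf diagonal}. A preference is denoted by $R$, its strict part by $P$, and its indifference part by $I$.

\begin{defn}[Rich Single-crossing Domain]\label{def:rich}\rm
A complete and transitive preference on $\mathbb{Z}$ is {\bf classical} if it is continuous, strictly decreasing in $t$ and strictly increasing in $q$. A set $\mathcal{R}^{rsc}$ of classical preferences is a {\bf rich single-crossing domain} if, for all $z'<z''$, exactly one of its members is indifferent between $z'$ and $z''$.
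\end{defn}

\noindent Here ``at most one'' is the single-crossing property and ``at least one'' is richness. We use the following facts from (Goswami, 2024a, Theorem 2.1 and Lemma 3.2). Every $\mathcal{R}^{rsc}$ carries a linear order $\prec$ under which it is order isomorphic to the real line $\Re$, and
\begin{equation}\label{eq:sc}
z'<z'',\quad z''R'z',\quad R'\prec R''\qquad\Longrightarrow\qquad z''P''z'.
\end{equation}

\begin{defn}[Environment]\rm
An {\bf environment} consists of a domain $\mathcal{R}^{rsc}$, a closed interval $[\underline{R},\overline{R}]$ of it, and an atomless Borel probability measure $\mu$ with support $[\underline{R},\overline{R}]$. We require that $(\overline{T},1)\,\overline{I}\,(0,0)$ for some $\overline{T}<\infty$.
\end{defn}

\noindent The number $\overline{T}$ is the highest willingness to pay for the whole good. Its finiteness is an assumption: it fails for $\theta\geq1$ in the rich single-crossing domain $\{\theta q+e^{-t}\mid\theta>0\}$.

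A {\bf mechanism} is a function $F:[\underline{R},\overline{R}]\to\mathbb{Z}$. It is {\bf strategy-proof} if $F(R)\,R\,F(R')$ for all $R,R'$, and {\bf individually rational} if $F(R)\,R\,(0,0)$ for all $R$. Two distinct bundles in the range of a strategy-proof $F$ are diagonal, since otherwise every preference ranks the same one strictly higher. By (\ref{eq:sc}), $F$ is then monotone: higher preferences receive weakly higher bundles. In particular the payment is measurable, and we write $E(F)$ for its expectation. A bundle is {\bf paid} if its payment is positive. The range contains at most one bundle that is not paid.

\begin{defn}[Revenue Sequence]\rm
For $l\geq1$, let $r_l$ be the supremum of $E(F)$ over the strategy-proof and individually rational mechanisms with at most $l$ paid bundles in their range. We call $(r_l)_{l\geq1}$ the {\bf revenue sequence} of the environment.
\end{defn}

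\noindent For any nondecreasing sequence $(r_l)$ we write $\delta_l=r_l-r_{l-1}$ for $l\geq2$, and $r_\infty=\lim_l r_l$. Goswami counts the unpaid bundle as well; Remark \ref{rem:count} relates the two conventions.

\subsection{Quasilinear Environments}

\begin{defn}[Quasilinear Environment]\label{def:ql}\rm
Let $p:[0,1]^2\to\,]0,\infty[$ be bounded and Borel, with $p(q,\cdot)$ continuous and strictly increasing for every $q$. In the {\bf quasilinear environment with marginal values $p$}, the type $\theta$ is uniform on $[0,1]$ and has utility $\int_0^q p(s,\theta)\,ds-t$.
\end{defn}

\noindent This is an environment. To see it, put $p(q,\theta)=e^{\theta}p(q,0)$ for $\theta<0$ and $p(q,\theta)=\theta p(q,1)$ for $\theta>1$. For $q'<q''$ the map $\theta\mapsto\int_{q'}^{q''}p(s,\theta)\,ds$ is an increasing bijection from $\Re$ onto $]0,\infty[$. Hence the types $\theta\in\Re$ form a rich single-crossing domain, ordered by $\theta$, and $\overline{T}=\int_0^1p(s,1)\,ds$.

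An {\bf $l$-path} on an interval $[a,b[$ is a nondecreasing, right-continuous real function on $[a,b[$ that takes at most $l$ values. In the next lemma a path assigns to each unit $q$ of the good the lowest type that buys it.

\begin{lemma}\label{lem:profile}\rm
In a quasilinear environment,
\begin{equation}\label{eq:profile}
r_l=\max\int_0^1\big(1-\theta(q)\big)\,p\big(q,\theta(q)\big)\,dq,
\end{equation}
where the maximum is over the $l$-paths $\theta(\cdot)$ on $[0,1[$ with values in $[0,1]$.
\end{lemma}

\begin{proof} See the Appendix. \end{proof}

\begin{defn}[Smoothness]\rm
A family of real functions on an interval is {\bf $1$-smooth} if its members have a common Lipschitz constant. For $1<\kappa\leq2$ it is {\bf $\kappa$-smooth} if there is $K$ such that every member $\phi$ is differentiable, with $|\phi'|\leq K$ and $|\phi'(x)-\phi'(x')|\leq K|x-x'|^{\kappa-1}$. A quasilinear environment is $\kappa$-smooth if the family $\{p(q,\cdot)\}_{q\in[0,1]}$ is.
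\end{defn}

\noindent The next example shows why returns to menu size need not diminish. It has finitely many types and some zero marginal values, so it serves only as an illustration.

\begin{example}\label{ex}\rm ({\bf A useless second bundle and a useful third})
There are four types, and the type is at least $i$ with probability $\eta^{i-1}$, where $\eta$ is small. The first quarter of the good is worth $5/\eta^3$ to type $4$ and nothing to the others. For $i=1,2,3$, quarter $i+1$ is worth $2/\eta^{i-1}$ to the types $i$ and above, and nothing to the others. If only type $4$ receives the first quarter, then no other type receives a later quarter, and the best revenue is about $5$. If the first quarter is given away, each of up to three bundles earns about $2$. As $\eta\to0$ the revenues approach $5,5,6,6,\ldots$
\end{example}

\section{Revenue Sequences in $\mathcal{R}^{rsc}$}\label{sec:main}

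We begin with the restrictions that every environment obeys.

\begin{theorem}\label{thm:nec}\rm
In every environment $r_1>0$, and for all $l\geq2$,
\begin{equation}\label{eq:nec}
0\leq\delta_l\leq\frac{\overline{T}}{l^2}\qquad\text{and}\qquad r_l\geq l\delta_l+\frac{\delta_l^2}{\overline{T}}.
\end{equation}
In particular $r_l/l$ is strictly decreasing, and $r_\infty-r_l\leq\overline{T}/l$ for all $l$.
\end{theorem}

\begin{proof}
By continuity, $(t,1)\,\underline{P}\,(0,0)$ for some $t>0$. By (\ref{eq:sc}) the constant mechanism $(t,1)$ is individually rational, so $r_1>0$. Again by (\ref{eq:sc}), a paid bundle that is individually rational for some preference is so for $\overline{R}$. Hence no payment exceeds $\overline{T}$. Clearly $\delta_l\geq0$, and (\ref{eq:nec}) is trivial if $\delta_l=0$.

Let $\delta_l>0$, and let $F$ be a mechanism admitted in the definition of $r_l$ with $E(F)>r_{l-1}$. It has exactly $l$ paid bundles $z_1<\cdots<z_l$, where $z_i=(t_i,q_i)$. Let $z_0$ be its unpaid bundle if there is one, and $(0,0)$ otherwise. Then $z_0<z_1$. Put $a_i=t_i-t_{i-1}$ and $m_i=\mu(F^{-1}(z_i))$.

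Fix $i\geq1$ and delete $z_i$. Give each $R$ with $F(R)=z_i$ an $R$-best bundle among $z_{i-1},z_{i+1},\ldots,z_l$, and leave $F$ unchanged elsewhere. Such an $R$ prefers $z_{i-1}$ to every $z_j$ with $j<i-1$. This follows from (\ref{eq:sc}), because $z_{i-1}$ is assigned to some $R'\prec R$. Thus every preference receives a best element of $\{z_0,\ldots,z_l\}\setminus\{z_i\}$, and the new mechanism is strategy-proof and individually rational. It loses at most $a_im_i$ in revenue. Therefore
\[
d:=\min_i a_im_i\geq E(F)-r_{l-1}.
\]
By the Cauchy--Schwarz inequality, $l\sqrt d\leq\sum_i\sqrt{a_im_i}\leq\sqrt{\overline{T}}$. Further, $(a_1m_l)(a_lm_1)\geq d^2$ and $a_lm_1\leq\overline{T}$, so
\[
r_l\geq E(F)=\sum_{1\leq i\leq j\leq l}a_im_j\geq\sum_ia_im_i+a_1m_l\geq ld+\frac{d^2}{\overline{T}}.
\]
Letting $E(F)\to r_l$ gives (\ref{eq:nec}). Whether or not $\delta_l=0$ we obtain $r_l>l\delta_l$, which is equivalent to $r_l/l<r_{l-1}/(l-1)$. Finally, $\sum_{k>l}k^{-2}\leq1/l$.
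\end{proof}

\noindent Our main result says that, once $\overline{T}$ is allowed to vary, nothing else is true of all revenue sequences.

\begin{theorem}\label{thm:main}\rm
For a sequence $(r_l)_{l\geq1}$ of positive real numbers the following are equivalent.
\begin{itemize}
\item[$(i)$] It is the revenue sequence of some environment.
\item[$(ii)$] It is the revenue sequence of some $1$-smooth quasilinear environment.
\item[$(iii)$] $r_l$ is nondecreasing, $r_l/l$ is strictly decreasing, and $\sup_{l\geq2}l^2\delta_l<\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly $(ii)$ implies $(i)$. Theorem \ref{thm:nec} shows that $(i)$ implies $(iii)$. That $(iii)$ implies $(ii)$ is the case $\kappa=1$ of Proposition \ref{prop:build} below.
\end{proof}

\subsection{Construction of a Domain with a Given Revenue Sequence}

Fix $\kappa\in[1,2]$. We call a positive sequence {\bf $\kappa$-admissible} if $r_l$ is nondecreasing, $r_l/l$ is strictly decreasing, and $\sup_{l\geq2}l^{1+\kappa}\delta_l<\infty$. We design the integrand of (\ref{eq:profile}) directly, and recover the marginal values afterwards.

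\begin{defn}[Kernel]\rm
A {\bf kernel} on $[a,b[$ is a bounded Borel function $W:[a,b[\,\times\Re\to\Re$ with $\inf W>0$, such that the family $\{W(q,\cdot)\}_q$ is $\kappa$-smooth and, for some $X>0$, every $W(q,\cdot)$ is constant on $]-\infty,-X]$ and on $[X,\infty[$. Its values are
\[
V_l(W)=\sup\Big\{\int_a^bW(q,x(q))\,dq\ \Big|\ x\ \text{is an $l$-path on}\ [a,b[\Big\}.
\]
\end{defn}

\noindent The kernel $(b-a)W(a+(b-a)q,x)$ on $[0,1[$ has the same values, so the interval is immaterial. Also, truncating a path to $[-X,X]$ does not change its integral. A kernel is not required to be monotone in $x$. The first lemma shows that this is harmless.

\begin{lemma}\label{lem:real}\rm
For every kernel $W$ there is a $\kappa$-smooth quasilinear environment whose revenue sequence is $(V_l(W))_{l\geq1}$.
\end{lemma}

\begin{proof} See the Appendix. \end{proof}

\noindent The second lemma is the general form of the either-or choice in Example \ref{ex}.

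\begin{lemma}\label{lem:max}\rm
For any kernels $W^1,\ldots,W^n$ there is a kernel $W$ with $V_l(W)=\max_iV_l(W^i)$ for all $l$.
\end{lemma}

\begin{proof} See the Appendix. \end{proof}

\noindent The last two lemmas supply kernels whose values stay below the target sequence and touch it where required.

\begin{lemma}\label{lem:one}\rm
Let $(r_l)$ be $\kappa$-admissible and let $k\geq1$. There is a kernel $W^k$ with $V_l(W^k)\leq r_l$ for all $l$, and $V_k(W^k)=r_k$.
\end{lemma}

\begin{proof} See the Appendix. \end{proof}

\begin{lemma}\label{lem:tail}\rm
Let $(r_l)$ be $\kappa$-admissible. There are a kernel $W^\infty$ and an integer $k_0$ with $V_l(W^\infty)\leq r_l$ for all $l$, and $V_l(W^\infty)=r_l$ for all $l\geq k_0$.
\end{lemma}

\begin{proof} See the Appendix. \end{proof}

\noindent The geometry behind Lemma \ref{lem:tail} is as follows. For each large $j$ we draw two staircases just above the diagonal $x=q$, and call them lanes. The lower lane has $2^j$ steps and the upper one has $2^{j+1}$. A path that follows the lower lane and then jumps to the upper one can have any number $l$ of steps between $2^j$ and $2^{j+1}$. Small tolls along the lanes make its value exactly $r_l$. Moving down to a lower lane is costly, because a nondecreasing path must wait between the lanes, where the kernel is low. Jumping up takes no time, so we charge for jumps between different pairs through terms that depend on the two endpoints of the path. The lanes are about $(3/4)^j$ apart. These distances are summable, yet large enough to make every unwanted change of lane unprofitable.

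\begin{prop}\label{prop:build}\rm
For $\kappa\in[1,2]$, every $\kappa$-admissible sequence is the revenue sequence of a $\kappa$-smooth quasilinear environment.
\end{prop}

\begin{proof}
Take $W^\infty$ and $k_0$ from Lemma \ref{lem:tail}, and $W^1,\ldots,W^{k_0}$ from Lemma \ref{lem:one}. Lemma \ref{lem:max} combines them into a kernel $W$ with $V_l(W)=r_l$ for all $l$. Now apply Lemma \ref{lem:real}.
\end{proof}

\begin{remark}\label{rem:count}\rm
(Goswami, 2024a) writes $F_l^*$ for an optimal mechanism with at most $l$ bundles, paid or not. In general $r_l\leq E(F_{l+1}^*)\leq r_{l+1}$. In the environments that we construct, $E(F^*_{l+1})=r_l$ for all $l\geq1$. Indeed, if all $l+1$ bundles of a mechanism are paid, then the associated path starts at $\theta=0$. This corresponds to $x=-X$ in the proof of Lemma \ref{lem:real}, where the kernel built in Lemma \ref{lem:max} is at its minimum. The first step can thus be merged with the second without loss. Every sequence in Theorem \ref{thm:main} therefore also occurs as $E(F_2^*),E(F_3^*),\ldots$
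\end{remark}

\section{Revenue Sequences when Marginal Values are Smooth}\label{sec:smooth}

Smoothness in the type forces the increments to decay faster. It has no other consequence for the revenue sequence.

\begin{theorem}\label{thm:smooth}\rm
Let $1<\kappa\leq2$. A positive sequence $(r_l)$ is the revenue sequence of some $\kappa$-smooth quasilinear environment if and only if $r_l$ is nondecreasing, $r_l/l$ is strictly decreasing, and $\sup_{l\geq2}l^{1+\kappa}\delta_l<\infty$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:build} and Theorem \ref{thm:nec}, it remains only to bound $\delta_l$ in a $\kappa$-smooth environment. The functions $w(q,\theta)=(1-\theta)p(q,\theta)$ are $\kappa$-smooth in $\theta$, with constant $K$, say. Let $l\geq3$ and $\delta_l>0$. A maximizer in (\ref{eq:profile}) then takes exactly $l$ values $\theta_1<\cdots<\theta_l$, on intervals $[q_{i-1},q_i[$. Put $\phi_i(\theta)=\int_{q_{i-1}}^{q_i}w(q,\theta)\,dq$.

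For $1<i<l$ the point $\theta_i$ maximizes $\phi_i$ on $]\theta_{i-1},\theta_{i+1}[$, so $\phi_i'(\theta_i)=0$. Replacing $\theta_i$ by $\theta_{i+1}$ gives an $(l-1)$-path. Hence
\[
\delta_l\leq\phi_i(\theta_i)-\phi_i(\theta_{i+1})\leq K(q_i-q_{i-1})(\theta_{i+1}-\theta_i)^\kappa.
\]
The $l-2$ numbers $(q_i-q_{i-1})+(\theta_{i+1}-\theta_i)$ sum to at most $2$. Choosing the smallest gives $\delta_l\leq K\big(2/(l-2)\big)^{1+\kappa}$.
\end{proof}

\begin{cor}\label{cor:stop}\rm
$(i)$ For every set $\mathcal{K}\subseteq\{2,3,\ldots\}$ there is a $2$-smooth quasilinear environment in which $r_l>r_{l-1}$ if and only if $l\in\mathcal{K}$.

\noindent $(ii)$ Let $r_1,\ldots,r_n$ be the first terms of the revenue sequence of any environment, and let $m\geq0$ be an integer. There is a $2$-smooth quasilinear environment with the same first $n$ terms and with $r_\infty=(m+1)r_n$.
\end{cor}

\begin{proof}
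Recall that $r_l/l$ is strictly decreasing if and only if $r_l>l\delta_l$ for all $l\geq2$. For $(i)$, take $r_1=1$, with $\delta_l=l^{-3}$ for $l\in\mathcal{K}$ and $\delta_l=0$ otherwise. Then $l\delta_l<1\leq r_l$. For $(ii)$, take $\delta_l=r_n/(2n)$ for $n<l\leq n+2nm$, and $\delta_l=0$ afterwards. In the first range $r_l=r_n/2+l\delta_l>l\delta_l$. Theorem \ref{thm:smooth} applies in both cases.
\end{proof}

\noindent Thus the revenues computed so far, taken alone, never show that the seller is within any given factor of the optimum. A posted price can be optimal among menus of a million bundles and still earn an arbitrarily small fraction of $r_\infty$. A stopping rule needs further information. For instance, a seller who knows $\overline{T}$ can use the bound $r_\infty-r_l\leq\overline{T}/l$ of Theorem \ref{thm:nec}.

\begin{remark}\rm
Our marginal values are discontinuous in $q$. The failure of diminishing returns does not depend on this. By (\ref{eq:profile}), replacing $p$ by $\tilde p$ changes every $r_l$ by at most $\int_0^1\sup_\theta|p-\tilde p|\,dq$. This can be made arbitrarily small with a polynomial $\tilde p$ that satisfies Definition \ref{def:ql}. First replace each $p(q,\cdot)$ by its Bernstein polynomial of a common high degree. Then approximate in $L^1$, by positive polynomials in $q$, the lowest coefficient and the differences of consecutive coefficients. So every sequence in Theorem \ref{thm:main} is a uniform limit of revenue sequences of environments with polynomial utility.
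\end{remark}

\section{Concluding Remarks}\label{sec:con}

With bounded willingness to pay, a rich single-crossing domain imposes three restrictions on the value of menu size. Revenue does not fall, revenue per bundle falls strictly, and the $l$-th bundle adds $O(l^{-2})$. Quasilinearity adds no restriction to these, and the smoothness considered in Section \ref{sec:smooth} changes only the exponent. Diminishing marginal returns are therefore a property of more special models.

We have let the domain vary with the sequence. We do not characterize the sequences that one given domain produces as its prior varies. Nor do we know which sequences occur exactly when utility is analytic, or when there are several buyers.

\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{lem:profile}:} The integral in (\ref{eq:profile}) is a continuous function of the breakpoints and values of the path, and these range over a compact set. So the maximum exists.

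Let $F$ be strategy-proof and individually rational, with paid bundles $z_1<\cdots<z_k$, where $1\leq k\leq l$. Define $z_0$ as in the proof of Theorem \ref{thm:nec}, and put $\theta_i=\inf F^{-1}(z_i)$. By monotonicity $\theta_1\leq\cdots\leq\theta_k$, and the types that pay at least $t_i$ have measure $1-\theta_i$. Every type in $F^{-1}(z_i)$ weakly prefers $z_i$ to $z_{i-1}$, and by continuity so does $\theta_i$. Therefore
\[
E(F)=\sum_{i=1}^k(1-\theta_i)(t_i-t_{i-1})\leq\sum_{i=1}^k\int_{q_{i-1}}^{q_i}(1-\theta_i)\,p(q,\theta_i)\,dq.
\]
Extend the first interval down to $0$ and the last one up to $1$. This gives an $l$-path and does not lower the right side.

Conversely, let a path take the values $\theta_1<\cdots<\theta_k$ on the intervals $[q_{i-1},q_i[$, with $q_0=0$ and $q_k=1$. Put $t_i=\int_0^{q_i}p(q,\theta(q))\,dq$. The utility of type $\theta$ from $(t_i,q_i)$ is $\int_0^{q_i}[p(q,\theta)-p(q,\theta(q))]\,dq$, and the integrand is nonnegative exactly where $\theta(q)\leq\theta$. So a best bundle for $\theta$ is given by the largest $i$ with $\theta_i\leq\theta$, or by $i=0$ if there is none. This assignment is strategy-proof and individually rational, and its revenue is the integral in (\ref{eq:profile}). \hfill$\blacksquare$

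\medskip

\noindent{\bf Proof of Lemma \ref{lem:real}:} Take $W$ on $[0,1[$, and put $W(1,\cdot)=W(0,\cdot)$. Since $\inf W>0$, the functions $\log W(q,\cdot)$ have a common Lipschitz constant. Let $A$ be strictly larger than it, and put $\theta^*=1-e^{-2AX}$. Let $g(\theta)=1/(1-\theta)$ on $[0,\theta^*]$, and continue $g$ along its tangent line on $[\theta^*,1]$. Then $g\geq1$ is strictly increasing and has a Lipschitz derivative. By convexity of $1/(1-\theta)$ we have $(1-\theta)g(\theta)\leq1$. Define
\[
\xi(\theta)=-X+\frac{\log g(\theta)}{A},\qquad p(q,\theta)=g(\theta)\,W\big(q,\xi(\theta)\big).
\]
The function $p$ is positive, bounded, and $\kappa$-smooth in $\theta$. Since $\log p=A(\xi+X)+\log W(q,\xi)$, the choice of $A$ makes $p$ strictly increasing in $\theta$. Further,
\[
(1-\theta)\,p(q,\theta)\leq W\big(q,\xi(\theta)\big),\qquad\text{with equality for}\ \theta\leq\theta^*.
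\]
The map $\xi$ is strictly increasing and takes $[0,\theta^*]$ onto $[-X,X]$. Paths with values in $[-X,X]$ suffice for $V_l(W)$. Hence Lemma \ref{lem:profile} gives $r_l=V_l(W)$. \hfill$\blacksquare$

\medskip

\noindent{\bf Proof of Lemma \ref{lem:max}:} Take all the kernels on $[0,1[$, with a common $X$, and let $0<\beta<\min_i\inf W^i$. Let $\chi:\Re\to[0,1]$ be a $C^\infty$ function that equals $1$ on $[-X,X]$ and vanishes outside $]-X-1,X+1[$. Put $B^i(q,x)=(W^i(q,x)-\beta)\chi(x)\geq0$. The supremum of $\int_0^1B^i(q,x(q))\,dq$ over $l$-paths is $V_l(W^i)-\beta$. Define a kernel on $[0,n[$ by
\[
W(q,x)=\frac{\beta}{n}+B^i\big(q-i+1,\ x+i(2X+2)\big)\qquad\text{for}\ q\in[i-1,i[.
\]
The $i$-th term vanishes unless $x$ lies in the open interval of radius $X+1$ around $-i(2X+2)$. These intervals are disjoint and move down as $i$ increases. So a nondecreasing path collects a positive amount from at most one $B^i$. Conversely, an $l$-path on $[i-1,i[$ extends by constants to an $l$-path on $[0,n[$. Hence $V_l(W)=\beta+\max_i(V_l(W^i)-\beta)$. \hfill$\blacksquare$

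\medskip

\noindent{\bf Proof of Lemma \ref{lem:one}:} Since $r_l/l$ is strictly decreasing, there is $\beta\in\,]0,r_k[$ with $\beta+lr_k/k\leq r_l$ for all $1\leq l<k$. Let $\chi:\Re\to[0,1]$ be a $C^\infty$ function with $\chi(0)=1$ that vanishes outside $]-1,1[$. Put
\[
W^k(q,x)=\beta+(r_k-\beta)\chi(x-2i)\qquad\text{for}\ q\in[(i-1)/k,\,i/k[,\quad i=1,\ldots,k.
\]
Each value of a path lies under at most one of the $k$ bumps. Hence
\[
V_l(W^k)=\beta+(r_k-\beta)\min\{l,k\}/k.
\]
This equals $r_k\leq r_l$ for $l\geq k$. For $l<k$ it is at most $r_l$ by the choice of $\beta$. \hfill$\blacksquare$

\medskip

\noindent{\bf Proof of Lemma \ref{lem:tail}:} Put $e_l=r_\infty-r_l$. Choose $C>0$ with $\delta_l\leq Cl^{-1-\kappa}$ for $l\geq2$. Then $e_l\leq Cl^{-\kappa}$ for $l\geq1$.

\medskip
\noindent{\bf Constants.} Put $\rho=e_1+r_1/2$ and $l_0=256C/\rho$. Choose $\Lambda\geq\max\{25,2^{34}C\}$ so large that $\lambda=(\rho/(2\Lambda))^{1/\kappa}$ satisfies $2\lambda\rho l_0\leq r_1/4$. Put $N_j=2^j$ and $d_j=(3/4)^j$. Choose $j_0\geq1$ such that, for all $j\geq j_0$,
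\begin{align}
&1/N_j\leq d_j/100,\qquad 2CN_j^{-\kappa}\leq(d_j/2)^\kappa,\qquad 10\Lambda d_j^\kappa\leq\rho,\label{eq:c1}\\
&8d_j(\rho l_0+1)\leq r_1/4,\label{eq:c2}\\
&C(512/N_j)^\kappa<d_j^{1+\kappa}/100.\label{eq:c3}
\end{align}
This is possible because $d_j\to0$, $d_jN_j=(3/2)^j$, and $d_j^{1+\kappa}N_j^\kappa\geq(9/8)^j$. From now on $j\geq j_0$. We think of $q\in[0,1[$ as time, and call $x-q$ the {\bf offset} of the point $x$ at time $q$.

\medskip
\noindent{\bf Lanes and tolls.} Write $N=N_j$. Pair $j$ consists of a {\bf coarse lane} and a {\bf fine lane},
\[
S_j^c(q)=7d_j+\frac{\lfloor Nq\rfloor}{N},\qquad S_j^f(q)=8d_j+\frac{\lfloor 2Nq\rfloor}{2N}.
\]
Their offsets lie in $]7d_j-1/N,\,7d_j]$ and $]8d_j-1/N,\,8d_j]$ respectively. For $i=0,\ldots,N-1$, {\bf cell} $i$ is the time interval $[i/N,(i+1)/N[$. The {\bf tolls} of the two lanes are
\[
h_j^c(q)=e_{2N}+N\delta_{2N-i}\ \ \text{on cell}\ i,\qquad h_j^f(q)=e_{2N}.
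\]
Thus $0\leq h_j^f\leq h_j^c\leq2CN^{-\kappa}$. Since $e_{k-1}=e_k+\delta_k$,
\begin{equation}\label{eq:toll}
\int_0^{n/N}h_j^c+\int_{n/N}^1h_j^f=e_{2N-n}\qquad\text{for}\ n=0,\ldots,N.
\end{equation}
Note that $8d_{j+1}=6d_j$. Hence $S_j^f(q)>S_j^c(q)>S_{j+1}^f(q)$, both differences lie in $[d_j/2,2d_j]$, and the lanes decrease to $q$ as $j\to\infty$. Let $\Sigma(q)$ be the compact set formed by all the lane points at time $q$ and the point $q$ itself. The point $q$ is given toll $0$.

\begin{claim}\label{cl:L}\rm
There is a Borel function $L:[0,1[\,\times\Re\to[0,\rho]$, with $\{L(q,\cdot)\}_q$ $\kappa$-smooth, such that:
\begin{itemize}
\item[$(a)$] at each point of $\Sigma(q)$, $L(q,\cdot)$ equals the toll of that point;
\item[$(b)$] if $s$ is a point of $\Sigma(q)$ nearest to $x$ and $h$ is its toll, then $L(q,x)\geq\min\{\rho,\ h+\Lambda|x-s|^\kappa\}$;
\item[$(c)$] $L(q,x)=\rho$ unless $-\lambda<x-q<8d_{j_0}+\lambda$.
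\end{itemize}
\end{claim}

\noindent{\bf Proof of Claim \ref{cl:L}:} Fix $q$. Let $s<s'$ be consecutive lane points, with tolls $h,h'$. One of them is $S_j^c(q)$ for some $j$. Then $\gamma=s'-s$ lies in $[d_j/2,2d_j]$, and $h,h'\in[0,\gamma^\kappa]$ by (\ref{eq:c1}). For $v\in[0,1]$ put
\[
L(q,s+v\gamma)=h+(h'-h)(3v^2-2v^3)+8\Lambda\gamma^\kappa\big(v(1-v)\big)^\kappa.
\]
This lies between $0$ and $(1+2\Lambda)\gamma^\kappa\leq10\Lambda d_j^\kappa\leq\rho$. For $v\leq1/2$ it is at least
\[
h-3(v\gamma)^\kappa+2\Lambda(v\gamma)^\kappa\geq h+\Lambda(v\gamma)^\kappa.
\]
The case $v\geq1/2$ is symmetric.

If $x$ lies below or above $\Sigma(q)$, or at one of its two ends, let $s$ be the nearer end and $h\leq\rho/2$ its toll. With $v=\min\{1,|x-s|/\lambda\}$, put
\[
L(q,x)=h+(\rho-h)\big(1-(1-v^\kappa)^2\big).
\]
This equals $\rho$ if $v=1$. Otherwise it is at least $h+\rho v^\kappa/2=h+\Lambda|x-s|^\kappa$. Thus $(a)$, $(b)$ and $(c)$ hold, and $L$ is Borel.

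It remains to check smoothness. On a gap $[s,s']$ we have $\partial_xL=\gamma^{\kappa-1}\Theta(v)$, where $\Theta$ is bounded by a constant that depends only on $\Lambda$. If $\kappa>1$, then $\Theta$ vanishes at $0$ and $1$ and is $(\kappa-1)$-H\"older, again with a uniform constant. The factor $\gamma^{\kappa-1}$ makes the H\"older constant in $x$ independent of the gap. The two outer pieces also have bounded derivatives, which for $\kappa>1$ are uniformly H\"older and vanish at the ends of $\Sigma(q)$. On the two gaps next to $S_j^c(q)$ we have $x-q\geq d_j$, so $L(q,x)\leq10\Lambda(x-q)^\kappa$. Hence $L(q,\cdot)$ is continuous at the accumulation point $x=q$, and has derivative $0$ there if $\kappa>1$.

For $\kappa=1$ these facts give a common Lipschitz constant. For $\kappa>1$ the derivative vanishes on $\Sigma(q)$. If $[x,x']$ meets $\Sigma(q)$, compare $x$ with the first point of $\Sigma(q)$ in $[x,x']$, and $x'$ with the last. This gives the H\"older bound on $\Re$, with twice the constant. Claim \ref{cl:L} follows.

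\medskip
\noindent{\bf Barriers.} The {\bf barrier} between the pairs $j+1$ and $j$ is the interval of offsets $G_j=\,]6.25d_j,\,6.75d_j[$. Let $G=\bigcup_{j\geq j_0}G_j$, and put
\[
\psi(y)=\dist(y,\Re\setminus G)^\kappa,\qquad f(y)=\int_y^\infty\psi.
\]
The function $\psi$ is bounded and Lipschitz. So $f$ is nonincreasing and $\kappa$-smooth, and it is constant on $]-\infty,0]$ and on $[7d_{j_0},\infty[$. By (\ref{eq:c2}), $0\leq f\leq2d_{j_0}\leq r_1/16$. Moreover
\begin{equation}\label{eq:mass}
\int_{G_j}\psi=\frac{2(d_j/4)^{1+\kappa}}{1+\kappa}\geq\frac{d_j^{1+\kappa}}{96}.
\end{equation}
No point of $\Sigma(q)$ has its offset in $G$, so $\psi(x-q)\leq\dist(x,\Sigma(q))^\kappa$. Also $2\psi\leq\rho$ by (\ref{eq:c1}). Hence Claim \ref{cl:L}$(b)$ gives
\begin{equation}\label{eq:dom}
L(q,x)\geq2\psi(x-q).
\end{equation}

\medskip
\noindent{\bf The kernel.} Define
\[
W^\infty(q,x)=\begin{cases}
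r_1/8-f(x), & \text{if}\ q\in[-1,0[,\\
r_\infty-r_1/4-L(q,x), & \text{if}\ q\in[0,1[,\\
r_1/8+f(x-1), & \text{if}\ q\in[1,2[.
\end{cases}
\]
Since $\rho=r_\infty-r_1/2$, we have $W^\infty\geq r_1/16$, and $W^\infty$ is a kernel. For a path $x$ on $[0,1[$ write $y(q)=x(q)-q$, and put
\[
J(x)=\int_0^1L(q,x(q))\,dq+f(y(0))-f(y(1-)).
\]
Since $f$ is nonincreasing, a best extension of $x$ to a path on $[-1,2[$ prolongs its first and last values. This adds no new value. Hence
\[
V_l(W^\infty)=r_\infty-\inf\{J(x)\mid x\ \text{is an $l$-path on}\ [0,1[\,\}.
\]
The lemma, with $k_0=N_{j_0}$, therefore follows from Claims \ref{cl:up} and \ref{cl:low} below.

\begin{claim}\label{cl:up}\rm
For every $l\geq N_{j_0}$ there is an $l$-path $x$ with $J(x)=e_l$.
\end{claim}

\noindent{\bf Proof of Claim \ref{cl:up}:} Write $l=2N_j-n$ with $j\geq j_0$ and $0\leq n\leq N_j$. Let $x=S_j^c$ on the first $n$ cells and $x=S_j^f$ on the others. This function is nondecreasing and takes $n+2(N_j-n)=l$ values. Its offset stays in $[7d_j-1/N_j,\,8d_j]$, where $f$ is constant. By Claim \ref{cl:L}$(a)$ and (\ref{eq:toll}), $J(x)=e_l$.

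\medskip
\noindent The next claim shows that a path pays for crossing a barrier in either direction.

\begin{claim}\label{cl:var}\rm
For a path $x$ put $M(q)=L(q,x(q))-\psi(y(q))$. Then, for all times $q',q''$,
\[
J(x)\geq\int_0^1M\geq\frac12\int_0^1L(q,x(q))\,dq\qquad\text{and}\qquad J(x)\geq|f(y(q'))-f(y(q''))|.
\]
\end{claim}

\noindent{\bf Proof of Claim \ref{cl:var}:} The offset $y$ falls at unit speed, apart from finitely many upward jumps. Between the jumps $f(y(\cdot))$ rises, by $D=\int_0^1\psi(y(q))\,dq$ in total. At the jumps it falls, by some total $U\geq0$. Therefore
\[
J(x)=\int_0^1L(q,x(q))\,dq-D+U=\int_0^1M+U.
\]
By (\ref{eq:dom}), $M(q)\geq L(q,x(q))/2\geq\psi(y(q))$. This gives the first assertion, and also $J(x)\geq D+U$. Since $D+U$ is the total variation of $f(y(\cdot))$, the second assertion follows.

\begin{claim}\label{cl:low}\rm
For every $l\geq1$ and every $l$-path $x$ on $[0,1[$, $J(x)\geq e_l$.
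\end{claim}

\noindent{\bf Proof of Claim \ref{cl:low}:} Say that $x$ {\bf approaches} pair $j$ if, at some time, $y$ is within $2/N_j$ of $7d_j$ or of $8d_j$. The following three steps cover all cases.

\medskip
\noindent{\bf Step 1: $l<l_0$.} By Claim \ref{cl:L}$(c)$, each step of $x$ spends at most $8d_{j_0}+2\lambda$ units of time where $L<\rho$. By (\ref{eq:c2}) and the choice of $\Lambda$,
\[
J(x)\geq\rho-\rho l_0(8d_{j_0}+2\lambda)-2d_{j_0}\geq\rho-r_1/2=e_1\geq e_l.
\]

\noindent{\bf Step 2: $l\geq l_0$, and $x$ approaches no pair $j$ with $N_j\leq512l$.} Put $\omega=1/(2l)$. Cut each step of $x$ into pieces of length $\omega$. Less than $\omega$ is left over from each step, so we obtain at least $l$ disjoint pieces. On each piece $y$ sweeps, at unit speed, an interval of the form $[c,c+\omega]$.

Let $O=\{0\}\cup\{7d_j,8d_j\mid j\geq j_0\}$. We show that $[c,c+\omega]$ contains an open interval of length $\omega/32$ that misses $O$. This is clear if $c+\omega/2\leq0$. Otherwise the top quarter of $[c,c+\omega]$ lies in $[\omega/4,\infty[$. Consecutive positive points of $O$ have ratio $8/7$ or $7/6$, so in that quarter they are at least $\omega/28$ apart. If the quarter contains two points of $O$, use the gap between two consecutive ones. If it contains at most one, an open part of it of length $\omega/8$ misses $O$.

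The middle half of this interval has length $\omega/64$, and its distance from $O$ is at least $\omega/128=1/(256l)$. So the times $q$ with $\dist(y(q),O)\geq1/(256l)$ have measure at least $l\omega/64=1/128$. At such a time,
\[
\dist(x(q),\Sigma(q))\geq\frac{1}{512l}.
\]
For the point $q$ of $\Sigma(q)$ this holds because $0\in O$. For a lane with $N_j>512l$ it holds because its offset is within $1/N_j$ of $O$. For a lane with $N_j\leq512l$ the distance exceeds $2/N_j-1/N_j$, because $x$ does not approach its pair. By Claims \ref{cl:L}$(b)$ and \ref{cl:var},
\[
J(x)\geq\frac1{256}\min\{\rho,\ \Lambda(512l)^{-\kappa}\}\geq\min\{C/l_0,\ Cl^{-\kappa}\}\geq e_l.
\]

\noindent{\bf Step 3: $x$ approaches a pair $j$ with $N_j\leq512l$.} Write $N=N_j$ and $d=d_j$. Suppose that $J(x)<e_l$. Since $e_l\leq C(512/N)^\kappa$, (\ref{eq:c3}) gives
\begin{equation}\label{eq:small}
J(x)<d^{1+\kappa}/100.
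\end{equation}
Say that $x$ is {\bf on} a lane $S$ of pair $j$ at time $q$ if $|x(q)-S(q)|<1/(4N)$. Say that it is {\bf off} if it is on neither lane of pair $j$.

\smallskip
\emph{The path stays away from all other pairs.} At some time $y$ lies in $[6.98d,\,8.02d]$. This is above $G_j$ and, if $j>j_0$, below $G_{j-1}$. By Claim \ref{cl:var}, (\ref{eq:mass}) and (\ref{eq:small}), $y$ is never on the far side of either barrier. That is, $y>6.25d$ at all times, and $y<6.75d_{j-1}$ at all times if $j>j_0$. The points of $\Sigma(q)$ outside pair $j$ have offsets at most $6d$ or, if $j>j_0$, at least $6.99d_{j-1}$. So they are all more than $1/(4N)$ away from $x(q)$.

\smallskip
\emph{The path is never on the coarse lane after it has been on the fine lane.} Otherwise $y$ would move from above $7.75d$ to below $7.25d$. It falls only continuously and at unit speed, so it would spend at least $d/2$ units of time in $[7.25d,\,7.75d]$. At those times $\dist(x(q),\Sigma(q))\geq d/5$, and hence $L\geq d^\kappa$, since $\Lambda\geq25$ and $d^\kappa\leq\rho$. Claim \ref{cl:var} would give $J(x)\geq d^{1+\kappa}/4$, contrary to (\ref{eq:small}).

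\smallskip
\emph{Being off is costly.} Put $\Delta=C(512/N)^{1+\kappa}$, so that $\delta_k\leq\Delta$ for all $k>l$. When $x$ is on a lane, $\psi(y(q))=0$ and that lane is the nearest point of $\Sigma(q)$. So $M(q)$ is at least the toll of that lane. When $x$ is off, $\dist(x(q),\Sigma(q))\geq1/(4N)$. Since $\Lambda(4N)^{-\kappa}\leq\rho$ by (\ref{eq:c1}), we then have
\begin{equation}\label{eq:off}
M(q)\geq\tfrac12\Lambda(4N)^{-\kappa}\geq2^{29}CN^{-\kappa}\geq2CN^{-\kappa}+2N\Delta\geq h_j^c(q)+2N\Delta.
\end{equation}

\emph{Counting the steps.} Let $n$ be the index of the first cell in which $x$ is at some time on the fine lane, and let $n=N$ if there is no such cell. Call the cells $0,\ldots,n-1$, and the two halves of each of the cells $n,\ldots,N-1$, {\bf slots}. There are $2N-n$ slots, each of length at least $1/(2N)$. A slot is {\bf missed} if $x$ is off throughout it. Let $m$ be the number of missed slots.

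We have $M\geq h_j^c$ on the first $n$ cells and $M\geq h_j^f$ everywhere. By (\ref{eq:off}), each missed slot adds at least $\Delta$ to the integral of these lower bounds. Thus (\ref{eq:toll}) and Claim \ref{cl:var} give
\begin{equation}\label{eq:count}
J(x)\geq e_{2N-n}+m\Delta.
\end{equation}

In each slot that is not missed, choose a time at which $x$ is on a lane. Before cell $n$ this lane is the coarse one, and after cell $n$ it is the fine one. In the second half of cell $n$ we can choose a time on the fine lane. Indeed, either $x$ first reaches the fine lane in that half, or it reached it in the first half and cannot be on the coarse lane afterwards. So the chosen times belong to distinct steps of the two lanes.

The values of $x$ at the chosen times are distinct. For two times on the same lane, this is because different steps of a lane are at least $1/(2N)$ apart. For a time $q$ on the coarse lane and a time $q'$ on the fine lane, it is because $q<q'$ and so $S_j^f(q')\geq S_j^c(q)+d$. Therefore $2N-n-m\leq l$.

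If $2N-n\leq l$, then $e_l\leq e_{2N-n}$. Otherwise $e_l-e_{2N-n}$ is a sum of $2N-n-l\leq m$ increments $\delta_k$ with $k>l$. In both cases $e_l\leq e_{2N-n}+m\Delta$. With (\ref{eq:count}) this contradicts $J(x)<e_l$. This proves Claim \ref{cl:low}, and with it Lemma \ref{lem:tail}. \hfill$\blacksquare$

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Anderson, E. T. and J. D. Dana (2009): ``When is price discrimination profitable?'' \emph{Management Science}, 55, 980--989.
\item Bergemann, D., E. Yeh and J. Zhang (2021): ``Nonlinear pricing with finite information,'' \emph{Games and Economic Behavior}, 130, 62--84.
\item Bernstein, S. N. (1938): ``Sur le probl\`eme inverse de la th\'eorie de la meilleure approximation des fonctions continues,'' \emph{Comptes Rendus de l'Acad\'emie des Sciences}, 206, 1520--1523.
\item Debreu, G. (1974): ``Excess demand functions,'' \emph{Journal of Mathematical Economics}, 1, 15--21.
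\item van Eck, T. S. G., P. Kleer and J. S. H. van Leeuwaarden (2026): ``Mean-variance finite-menu pricing,'' arXiv:2611.36348.
\item Goswami, M. P. (2024a): ``Strategy-proof selling: a geometric approach,'' arXiv:2406.12279.
\item Goswami, M. P. (2024b): ``Approximate revenue from finite range mechanisms,'' arXiv:2412.08342.
\item Hart, S. and N. Nisan (2019): ``Selling multiple correlated goods: revenue maximization and menu-size complexity,'' \emph{Journal of Economic Theory}, 183, 991--1029; arXiv:1304.6116.
\item Lahr, P., A. Niemeyer and M. Pycia (2026): ``Complex menus in discriminatory pricing,'' arXiv:2611.07128.
\item Mussa, M. and S. Rosen (1978): ``Monopoly and product quality,'' \emph{Journal of Economic Theory}, 18, 301--317.
\item Myerson, R. B. (1981): ``Optimal auction design,'' \emph{Mathematics of Operations Research}, 6, 58--73.
\item Riley, J. and R. Zeckhauser (1983): ``Optimal selling strategies: when to haggle, when to hold firm,'' \emph{Quarterly Journal of Economics}, 98, 267--289.
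\item Sandmann, C. (2023): ``When are single-contract menus profit-maximizing?'' Working paper.
\item Wilson, R. (1993): \emph{Nonlinear Pricing}, Oxford University Press.
\item Wong, A. C. L. (2014): ``The choice of the number of varieties: justifying simple mechanisms,'' \emph{Journal of Mathematical Economics}, 54, 7--21.
\end{list}

\end{document}
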